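# Perturbing the linear programming flow on a Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central paths of linear programs with $n$ variables and $m$ equality constraints are described by one differential equation on the Grassmannian $G(n,m)$. Zhao showed that all its solutions converge, and that every stationary point which is not stable has the eigenvalue 1. We ask whether a small error in this equation can make an open set of solutions cycle forever. If $2\le m\le n-2$ and $n\ge5$, it can: there are polynomial vector fields with stable limit cycles arbitrarily $C^\infty$-close to the given one. For every other $(n,m)$, no sufficiently $C^1$-close vector field has a stable limit cycle. We also determine the chain recurrent set and show that, for $2\le m\le n-2$, the equation is not a gradient flow in any Riemannian metric. Errors which only rescale the columns of the constraint matrix behave differently. If their $C^1$ size is at most $1/(50n^2\log 7n)$, almost every solution still converges to a stable point, though not necessarily the original one.

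**Keywords:** Linear programming, Grassmannian, Central path, Chain recurrence, Limit cycle, Homoclinic bifurcation.

**AMS subject classification:** 90C05, 37C29, 37B20.

## 1 Introduction

A strictly feasible instance of linear programming (LP) determines a projection matrix $M$ at each point of its central path. Sonnevend, Stoer and Zhao [13] found that this matrix obeys an equation $M'=h(M)$ which does not involve the data of the instance. Zhao [15, 16] used the equation to treat the Grassmannian $G(n,m)$ as the space of linear programs. He proved that every solution converges and computed the eigenvalues at all stationary points. The stable points correspond to the bases, and every other stationary point has the eigenvalue 1.

It was proposed in [15] to find a basis by following the equation approximately, and Absil [1] gave representations of the flow suited to computation. This raises a question which seems not to have been asked. *If $h$ is replaced by a nearby vector field, does almost every solution still converge?*

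One expects so. The exact equation has no periodic solutions, and all unwanted stationary points repel at a uniform rate. Moreover, the equation has a double bracket form [1], like Brockett's gradient flow [2].

We will show that the answer is no when $2\le m\le n-2$ and $n\ge 5$. These are exactly the cases in which arbitrarily small perturbations have stable limit cycles (Theorems 4.5 and 5.2). In these cases, the return map of a perturbation can even imitate any polynomial in one variable of degree less than $\max\{m,n-m\}$.

The reason is that stationary points come in manifolds, and solutions can lead from one manifold to another and back. They do not return to the point they left, but an arbitrarily slow drift along the manifolds closes the gap. We will determine all recurrence of this kind (Theorem 3.4).

The exact flow only rescales the columns of the constraint matrix. For errors which also have this form, the answer is yes, with an explicit inverse polynomial tolerance (Theorem 6.2). Analyses of inexact interior point methods, e.g. [4], concern a finite run on one instance, whereas our error is a fixed vector field acting for all time.

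The mechanism which turns a loop into a limit cycle is classical. We use Shilnikov's boundary value problem and his creation of a stable cycle from a homoclinic loop [12], in the position known as an orbit flip [8]. The rescaling of return maps follows the pattern of [10]. Passages near a slow manifold, and the tracking of planes along them, are familiar from the exchange lemma [9]. What is specific to LP is the pattern of connections which decides whether a suitable loop can be formed.

Section 2 recalls the equation, and Section 3 studies the connections between its stationary points. Section 4 constructs the limit cycles, and Section 5 excludes them in the remaining dimensions. Section 6 treats errors in the scaling. Section 7 lists some open questions.

## 2 The equation and its stationary points

Let $1\le m\le n-1$ and $r=n-m$. The Grassmannian $G(n,m)$ is the set of symmetric $n\times n$ matrices $M$ of rank $m$ with $M^2=M$. It is a compact manifold of dimension $mr$, and all vector fields below are tangent to it.

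We write $[d]$ for the diagonal matrix of a vector $d$, $\mathbf 1$ for the vector of ones, $\mathbf 1_J$ for the indicator vector of $J$, and $\circ$ for the entrywise product. Put
$$h_d(M)=M[d](I-M)+(I-M)[d]M,\qquad q=M\mathbf 1,\qquad p=\mathbf 1-q.$$
The equation of [13, 15] is
$$M'=h(M):=h_q(M).\tag{2.1}$$
Its solutions will be called **paths**.

For $z\in\mathbb R^n$, let $M^z$ be the projection onto $[e^z]\,\mathrm{range}(M)$. If the rows of $A$ are a basis of $\mathrm{range}(M)$, then $M^z=[e^z]A^T(A[e^{2z}]A^T)^{-1}A[e^z]$. Differentiation gives
$$\frac{d}{dt}M^{z(t)}=h_{z'(t)}\big(M^{z(t)}\big).\tag{2.2}$$
Thus a path is obtained by scaling with $z'=q$.

The equation is invariant under permutations of the indices. It is also invariant under the **duality** $M\mapsto I-M$ from $G(n,m)$ to $G(n,r)$. The blocks of a block diagonal matrix evolve independently, because $h(M_1\oplus M_2)=h(M_1)\oplus h(M_2)$.

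**Theorem 2.1** (Zhao [15, Sections 3 and 4])

*(i) Every path converges to a stationary point as $t\to+\infty$.*

*(ii) A point $Z$ is stationary iff $Z=Z_J\oplus Z_K$ for a partition $\{J,K\}$ of the indices, with $Z_J\mathbf 1=\mathbf 1$ and $Z_K\mathbf 1=0$.*

*(iii) Put $k=\operatorname{rank}Z_J$ and $l=\dim\ker Z_K$. The stationary points with given $J$ and $k$ form a compact connected manifold. The tangent space of $G(n,m)$ at $Z$ is the direct sum of the eigenspaces $E^-,E^0,E^+$ of the Jacobian of $h$ for the eigenvalues $-1,0,1$. Here $E^0$ is the tangent space of that manifold, and*
$$\dim E^-=kl,\qquad \dim E^+=(m-k+1)(r-l+1)-1.$$

**Definition 2.2** *The manifolds in (iii) are called* **components**, *and $(k,l)$ is the* **type** *of the component. The two components $\{q=\mathbf 1\}$ and $\{q=0\}$ are called* **sources**.

The sources have $E^-=0$. Apart from them, there is one component for each $1\le k\le m$, each $1\le l\le r$ and each set $J$ with $|J|=k+r-l$. The components of type $(m,r)$ are the coordinate projections. These are the **stable points**.

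Every path comes from a central path [15, Lemma 2.4 and Theorem 2.6], so it is a bounded semialgebraic function of $e^{-t}$. It therefore also converges as $t\to-\infty$, and this limit is stationary too. We say that the path **starts** at this limit and **ends** at its limit for $t\to+\infty$.

By (iii), each component is normally hyperbolic. We will use the following standard consequences [5, 6].

* **(N1)** Each component is the largest invariant set in some neighborhood of itself.
* **(N2)** The paths ending at a stationary point $Z$ fill an immersed manifold of dimension $\dim E^-$. The paths starting at $Z$ fill one of dimension $\dim E^+$.
* **(N3)** The points whose forward paths stay sufficiently near $Z$ lie on a local manifold tangent to $E^0\oplus E^-$. The same holds for backward paths and $E^0\oplus E^+$.

In particular, no nonconstant path ends at a source or starts at a stable point.

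## 3 Connecting paths and chain recurrence

All the connections we need are built from one explicit family of paths.

**Lemma 3.1** *Let $Z$ be a stationary point outside the sources. From each of the two sources there is a path ending at $Z$.*

**Proof.** Let $W_0=\mathrm{range}(Z)\cap\mathbf 1_J^\perp$. This space is orthogonal to $\mathbf 1_J$ and $\mathbf 1_K$, and it is the sum of a subspace of $\mathbb R^J$ and a subspace of $\mathbb R^K$. Let $M_\lambda$ be the projection onto $W_0+\mathbb R(\mathbf 1_J+\lambda\mathbf 1_K)$. Then $M_0=Z$ and
$$M_\lambda\mathbf 1=\sigma(\lambda)(\mathbf 1_J+\lambda \mathbf 1_K),\qquad \sigma(\lambda)=\frac{|J|+\lambda|K|}{|J|+\lambda^2|K|}.$$
A scaling which is constant on $J$ and on $K$ preserves $W_0$. By (2.2), $M_{\lambda(t)}$ is therefore a path whenever
$$\lambda'=\sigma(\lambda)\lambda(\lambda-1).$$
This equation has a solution running from $1$ to $0$ and a solution running from $-|J|/|K|$ to $0$. At the two starting values we have $q=\mathbf 1$ and $q=0$, respectively. □

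For components $C$ and $C'$, write $C\to C'$ if some nonconstant path starts in $C$ and ends in $C'$.

**Lemma 3.2** *Let $C,C'$ be components other than the sources, with sets $J,J'$ and types $(k,l),(k',l')$. Then $C\to C'$ in each of the following cases:*

*(i) $J'\subsetneq J$, $k'\le k$ and $l'>l$;*

*(ii) $J'\supsetneq J$, $k'>k$ and $l'\le l$.*

**Proof.** In case (i), consider the Grassmannian of projections of rank $k$ in $\mathbb R^J$. Their corank is $r-l$. Since $1\le k'\le k$ and $1\le l'-l\le r-l$, it has stationary points of type $(k',l'-l)$. The first set of their partition can be any subset of size $k'+r-l'=|J'|$, and we take it to be $J'$.

By Lemma 3.1, such a point is the end of a path from the source $\{q=\mathbf 1\}$ of this smaller Grassmannian. Appending the constant block $Z_K$ of a point of $C$ gives a path from $C$ to $C'$.

Duality interchanges $J$ with $K$ and $k$ with $l$, so it gives (ii). □

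We call a component **inner** if it is neither a source nor of type $(1,1)$ or $(m,r)$. Let $P_i$ be the component with $J=\{i\}$, of type $(1,r)$. Let $Q_j$ be the component with $K=\{j\}$, of type $(m,1)$. Both are inner when $m,r\ge2$.

**Example 1:** In $G(4,2)$, the subspaces
$$\operatorname{span}\{e_2-e_3,\ e_1+\lambda(e_2+e_3)\},\qquad 1>\lambda>0,$$
form a path from $Q_4$ to $P_1$. The subspaces
$$\operatorname{span}\{e_1,\ e_2+e_3+\lambda e_4\},\qquad -2<\lambda<0,$$
form a path from $P_1$ back to $Q_4$.

**Definition 3.3** *An* **$\varepsilon$-chain** *is a sequence $M_0,\dots,M_N$, $N\ge1$, such that the path from each $M_i$, $i<N$, is within $\varepsilon$ of $M_{i+1}$ at some time $t_i\ge1/\varepsilon$. A point is* **chain recurrent** *if it is joined to itself by an $\varepsilon$-chain for every $\varepsilon>0$. Two such points belong to the same* **chain class** *if they are joined by $\varepsilon$-chains in both directions for every $\varepsilon>0$.*

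A chain class $L$ is compact and invariant, and the chains joining its points can be taken inside $L$ [3]. In view of (N1), the Butler–McGehee lemma [7, Section 3] gives the following.

* **(BM)** If $L$ meets a component $C$ and is not contained in it, then $L$ contains a nonconstant path ending in $C$ and a nonconstant path starting in $C$.

Let $\mathcal R$ be the union of all paths, constant or not, which start and end in inner components.

**Theorem 3.4** *If $\min\{m,r\}=1$, the chain classes are the components. If $m,r\ge2$, the chain classes are the two sources, the stable points, the components of type $(1,1)$, and the set $\mathcal R$.*

**Proof.** A component is a connected set of stationary points, so it lies in one chain class. A chain class $L$ contains both limits of each of its paths. By (BM), the sources and the stable points are chain classes.

At a point of type $(1,1)$ we have $\dim E^-=1$. By (N2), the two paths of Lemma 3.1 are the only nonconstant paths ending there. Both start at sources. Hence (BM) shows that each component of type $(1,1)$ is a chain class. Every remaining class is contained in $\mathcal R$.

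Let $m,r\ge2$, and let $C$ be inner of type $(k,l)$. For $i\in J$ and $j\in K$, Lemma 3.2 gives
$$C\to P_i\ \text{ if } l<r,\qquad C\to Q_j\ \text{ if } k<m,$$
$$P_i\to C\ \text{ if } k>1,\qquad Q_j\to C\ \text{ if } l>1.$$
At least one condition holds in each line. In particular, $P_i\to Q_j\to P_i$ whenever $i\ne j$. Since $n\ge4$, every inner component can be reached from every other by a sequence of arrows. Thus all of $\mathcal R$ lies in one chain class.

For $\min\{m,r\}=1$ we may assume $m=1$, by duality. Each component other than the sources is then a single point, the projection onto $\mathbb R\mathbf 1_J$, and $\dim E^+=|J|-1$. This point is a source of the invariant manifold of lines in $\mathbb R^J$, which also has dimension $|J|-1$. By (N2), a nonconstant path starting there stays in this manifold, so it ends at a point with $J'\subsetneq J$. In a class other than the sources, take a stationary point with maximal $J$. By (BM), it is the whole class. □

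**Corollary 3.5** *If $m,r\ge2$, then $h$ is not the gradient of a $C^1$ function in any Riemannian metric on $G(n,m)$.*

**Proof.** Such a function would be constant on each component and strictly increasing on each nonconstant path. This contradicts $P_1\to Q_2\to P_1$. □

## 4 Stable limit cycles

In this section $m,r\ge2$ and $n\ge5$. By duality we may assume $m\ge r$, so that $m\ge3$.

We need a cycle of connections which, in one of its components, returns to exactly the point it left. In $G(5,3)$, let $Z$ be the projection onto
$$\operatorname{span}\{e_2-e_3,\ e_1+e_2+e_3,\ e_4\}.$$
It is a stationary point in $Q_5$. Section 3 provides four paths.

* The path $\gamma_0$ has range $\operatorname{span}\{e_2-e_3,\ e_1+\lambda(e_2+e_3),\ e_4\}$, with $1>\lambda>0$. It starts at $Z$ and ends in the component $C_1$ with $J=\{1,4\}$ and type $(2,2)$.
* The path $\gamma_1$ leads from $C_1$ to $C_2=Q_3$, by Lemma 3.2(ii).
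* The path $\gamma_2$ leads from $C_2$ to $C_3=P_4$, by Lemma 3.2(i).
* The path $\gamma_3$ has range $\operatorname{span}\{e_2-e_3,\ e_1+e_2+e_3+\lambda e_5,\ e_4\}$, with $-3<\lambda<0$. It starts in $C_3$ and ends at $Z$.

For general $(n,m)$, append the constant block $I_{m-3}\oplus0_{r-2}$ and keep the same names for the resulting point, paths and components. The components $C_1,C_2,C_3$ are distinct and do not contain $Z$.

The first lemma closes the gap in one component by a slow drift.

**Lemma 4.1** *Let a path $\gamma^-$ end in a component $C$, let a path $\gamma^+$ start in $C$, and let $U$ be a neighborhood of $C$. Shift time so that $\gamma^-([0,\infty))$ and $\gamma^+((-\infty,0])$ are sufficiently close to their limits in $C$. Then there are smooth vector fields $g_T$, equal to $h$ outside $U$, and solutions $y_T:[0,T]\to U$ of $g_T$, such that as $T\to\infty$:*

*(i) $g_T\to h$ in $C^\infty$;*

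*(ii) $y_T(0)\to\gamma^-(0)$ and $y_T(T)\to\gamma^+(0)$;*

*(iii) the curves $y_T$ accumulate only on $\gamma^-([0,\infty))\cup C\cup\gamma^+((-\infty,0])$.*

**Proof.** Since $C$ is connected, the two limit points lie in one chart of $C$ diffeomorphic to a Euclidean space. Let $\theta$ be its coordinate. The bundles $E^-$ and $E^+$ are trivial over this chart. Near the segment joining the two limits we thus have coordinates $(\theta,s,u)$ in which (2.1) reads
$$\theta'=F_0,\qquad s'=-s+F_-,\qquad u'=u+F_+,\qquad |F|=O(|s|^2+|u|^2).$$

Let the two half-paths stay within $\rho$ of their limits. Write $\gamma^-(0)=(\theta_0,s_0,u_0)$ and $\gamma^+(0)=(\theta_1,s_1,u_1)$, and put $\omega(t)=e^{-t/2}+e^{-(T-t)/2}$. Consider the closed convex set of continuous curves on $[0,T]$ satisfying
$$|s(t)|,|u(t)|\le2\rho\,\omega(t),\qquad \Big|\theta(t)-\theta_0-\frac tT(\theta_1-\theta_0)\Big|\le\rho.\tag{4.1}$$
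Map such a curve to
$$\hat s(t)=e^{-t}s_0+\int_0^te^{\tau-t}F_-\,d\tau,\qquad \hat u(t)=e^{t-T}u_1-\int_t^Te^{t-\tau}F_+\,d\tau,$$
$$\hat\theta(t)=\theta_0+\frac tT\,v+\int_0^tF_0\,d\tau,\qquad\text{where } v=\theta_1-\theta_0-\int_0^TF_0\,d\tau.$$
Along the curve, $|F|=O(\rho^2\omega)$. Also
$$\int_0^T\omega\,d\tau\le4,\qquad\int_0^Te^{-|t-\tau|}\omega(\tau)\,d\tau\le4\omega(t).$$
Hence, for small $\rho$ independent of $T$, the map preserves (4.1). It is continuous and compact, so it has a fixed point $y_T$ by Schauder's theorem.

Choose a fixed cutoff $\chi$, supported in $U$ and in the chart, which equals 1 on the region allowed by (4.1). Then $y_T$ is a solution of $g_T=h+T^{-1}\chi\,v\cdot\partial_\theta$. Since $v$ is bounded, (i) holds.

Any limit point of $y_T(0)$ has the form $(\theta_0,s_0,u_*)$. By (4.1), its forward path stays within $O(\rho)$ of the end of $\gamma^-$. By (N3), this point and $\gamma^-(0)$ lie on one graph over $(\theta,s)$, so they coincide. The same argument in reversed time completes (ii).

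Finally, consider points $y_T(t_T)$. If $t_T$ or $T-t_T$ stays bounded, (iii) follows from (i) and (ii). If both tend to infinity, it follows from (4.1). □

**Lemma 4.2** *Every $C^\infty$-neighborhood of $h$ contains a vector field which equals $h$ near $Z$ and has a nonconstant solution tending to $Z$ as $t\to\pm\infty$.*

**Proof.** Apply Lemma 4.1 to $C_i$, $\gamma_{i-1}$ and $\gamma_i$ for $i=1,2,3$, using disjoint neighborhoods whose closures avoid $Z$. Take the time shifts so large that the six half-paths are disjoint. Adding the three perturbations gives one field $g_T\to h$ with three solutions $y_T^i$.

Follow in turn
$$\gamma_0,\ y_T^1,\ \gamma_1,\ y_T^2,\ \gamma_2,\ y_T^3,\ \gamma_3,$$
omitting the six half-paths. During its first and last unit of time, $y^i_T$ converges in $C^\infty$ to the adjacent path. Interpolating there with a fixed cutoff gives a smooth curve $\Gamma_T$ from $Z$ to $Z$.

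The defect $\Gamma_T'-g_T(\Gamma_T)$ tends to zero in $C^\infty$. It is supported inside four time intervals of fixed length, on which $\Gamma_T$ converges in $C^\infty$ to four compact arcs, one in each $\gamma_i$.

Around each arc take a thin flow box of $h$ which meets $\bigcup\gamma_i$ only in that arc, with the four boxes disjoint. By Lemma 4.1(iii), for large $T$ the curve $\Gamma_T$ crosses each box just once, as a graph over the axis. Extend the defect constantly in the transverse directions and multiply it by a fixed transverse cutoff. This gives vector fields supported in the boxes and tending to zero in $C^\infty$. After they are added to $g_T$, the curve $\Gamma_T$ is a solution. □

Near $Z$ we need exact formulas. They come from the simplex tableau.

**Lemma 4.3** *There are smooth coordinates $(u,\theta,s)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{m(r-1)}$, centered at $Z$, in which (2.1) is*
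$$u'=u,\qquad\theta'=0,\qquad s'=-s.\tag{4.2}$$

**Proof.** Let $\{J,K\}$ be the partition of $Z$, and let $B=J\setminus\{1\}$. Near $Z$, the range of $M$ has a unique basis of the form
$$e_i+\sum_{j\notin B}H_{ij}e_j,\qquad i\in B.$$
The $H_{ij}$ are local coordinates. At $Z$ we have $H_{21}=H_{31}=1/2$, and the other entries vanish. By (2.2),
$$H_{ij}'=(q_j-q_i)H_{ij}.\tag{4.3}$$

Put $\xi_i=1+\sum_jH_{ij}$ and $\sigma_j=1-\sum_iH_{ij}$. Since $q$ lies in the range of $M$ and $p$ is orthogonal to it, we have $q_j=\sum_iq_iH_{ij}$ and $p_i=-\sum_jH_{ij}p_j$. With (4.3), this gives $\xi_i'=p_i\xi_i$ and $\sigma_j'=q_j\sigma_j$. Thus $w_{ij}=H_{ij}/\xi_i$ satisfies $w_{ij}'=(q_j-1)w_{ij}$. The $mr$ functions
$$u=\frac{\sigma_1}{w_{21}},\qquad \theta_i=\frac{w_{i1}}{w_{21}}\quad(i\in B\setminus\{2\}),\qquad s_{ij}=\frac{w_{ij}}{\sigma_j}\quad(i\in B,\ j\in K)$$
are smooth near $Z$ and satisfy (4.2).

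Suppose that all their differentials vanish on a tangent vector at $Z$. From $ds=0$ we get $dH_{ij}=0$ for $j\in K$, and hence $dw_{i1}=dH_{i1}/\xi_i^2$. From $d\theta=0$ we get $dw_{i1}=\lambda w_{i1}$ for some $\lambda$. Then
$$d\sigma_1=-\lambda\sum_i\xi_iH_{i1}=-\tfrac32\lambda.$$
As $\sigma_1=0$ at $Z$, the condition $du=0$ forces $\lambda=0$. So the vector is zero, and the functions are coordinates. Subtracting constants from the $\theta_i$ centers them at $Z$. □

**Theorem 4.4** *Let $m,r\ge2$ and $n\ge5$. Let $\psi$ be a real polynomial of degree less than $\max\{m,r\}$, let $\Omega\subset\mathbb R\times\mathbb R^{mr-2}$ be a closed ball, let $\nu\ge1$ be an integer, and let $\zeta>0$. Then there is a smooth vector field $g$ with $\|g-h\|_{C^\nu}<\zeta$, and a cross-section of $g$ with coordinates $(X,Y)$, whose first return map is defined on $\Omega$ and is within $\zeta$, in $C^\nu(\Omega)$, of*
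$$(X,Y)\mapsto(\psi(X),0).$$

**Proof.** Assume $m\ge r$ as above. Fix a field from Lemma 4.2 as close to $h$ as we wish. We will make three further modifications, each arbitrarily small in $C^\infty$.

By (4.2), the loop leaves $Z$ along the $u$-axis and returns along a ray in the $s$-space. After linear changes of $u,\theta,s$, we may assume that (4.2) holds on the cube of radius 3, and that the loop meets this cube only in the positive $u$-axis and the positive $s_1$-axis. Write $s=(s_1,\bar s)$ and $\theta=(\theta_1,\dots,\theta_{m-1})$. We use the sections
$$\Sigma^{\rm in}=\{s_1=1\}\ \text{ with coordinates }(u,\theta,\bar s),\qquad \Sigma^{\rm out}=\{u=1\}\ \text{ with coordinates }(\theta,s).$$

First, fix a small $\varepsilon\in(0,1/m)$. Using a fixed cutoff, change the equation on the cube of radius 2 to
$$u'=u,\qquad\theta_j'=-j\varepsilon\theta_j,\qquad s'=-(1+\varepsilon)s.$$
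The two axes remain invariant, so the loop survives. For $0<u<1$ and small $\theta,\bar s$, the passage from $\Sigma^{\rm in}$ to $\Sigma^{\rm out}$ is
$$\theta_j\mapsto u^{j\varepsilon}\theta_j,\qquad (1,\bar s)\mapsto u^{1+\varepsilon}(1,\bar s).\tag{4.4}$$
The rest of the loop defines a local diffeomorphism $\Phi:\Sigma^{\rm out}\to\Sigma^{\rm in}$ with $\Phi(0)=0$. Let $\Phi_u$ be its first component.

An affine map near the identity can be inserted into the flow by an isotopy in a fixed flow box in the region $1<s_1<2$. This composes $\Phi$ with that map on a fixed neighborhood of $0$ and leaves (4.4) unchanged. The required perturbation tends to zero in $C^\infty$ as the map tends to the identity.

As the second modification, insert a generic linear map near the identity. Since $D\Phi(0)$ is invertible, we obtain
$$c_j:=\frac{\partial\Phi_u}{\partial\theta_j}(0)\ne0,\qquad j=1,\dots,m-1.$$

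For small $\eta>0$, put $V=1+\eta X$ and define $a_0,\dots,a_{m-1}$ by the polynomial identity
$$\sum_{j=0}^{m-1}a_jV^j=1+\frac\eta\varepsilon\,\psi(X).$$
For small $\rho>0$, the third modification inserts the translation which adds $\rho a_0$ to $u$ and $\rho^{1-j\varepsilon}a_j/c_j$ to $\theta_j$. For fixed $\eta$, it tends to the identity as $\rho\to0$.

On the part $u>0$ of $\Sigma^{\rm in}$, introduce coordinates $X$ and $Y=(\Theta,S)$ by
$$u=\rho V^{1/\varepsilon},\qquad\theta_j=\rho^{1-j\varepsilon}\,\frac{a_j+\eta^2\Theta_j}{c_j},\qquad\bar s=\rho^{1/2}S.$$
For small $\eta$, and then small $\rho$, the ball $\Omega$ lies in the domain of (4.4). Its image in $\Sigma^{\rm out}$ has
$$\theta_j=\rho V^j\,\frac{a_j+\eta^2\Theta_j}{c_j},\qquad s=O(\rho^{1+\varepsilon}).$$
Now apply $\Phi$ and the translation. The coordinates of the return point satisfy
$$\hat V^{1/\varepsilon}=1+\frac\eta\varepsilon\psi(X)+\eta^2\sum_{j\ge1}V^j\Theta_j+O(\rho^\varepsilon),\qquad\hat\Theta_j=O(\rho^{j\varepsilon}),\qquad\hat S=O(\rho^{1/2}).$$
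These estimates hold in $C^\nu(\Omega)$, with constants independent of $\rho$, by Taylor's formula for $\Phi$.

As $\rho\to0$, the return map therefore tends to
$$\hat X=\frac1\eta\left[\Big(1+\frac\eta\varepsilon\psi(X)+\eta^2\sum_{j\ge1}V^j\Theta_j\Big)^{\varepsilon}-1\right],\qquad\hat Y=0.$$
Here $\hat X=\psi(X)+O(\eta)$ in $C^\nu(\Omega)$. Choosing first $\eta$ and then $\rho$ small completes the proof. □

By a **stable limit cycle** we mean a nonconstant periodic solution whose nontrivial Floquet multipliers all have modulus less than 1. It attracts an open set of initial points.

**Theorem 4.5** *If $m,r\ge2$ and $n\ge5$, every $C^\infty$-neighborhood of $h$ contains a polynomial vector field on $G(n,m)$ with a stable limit cycle.*

**Proof.** Apply Theorem 4.4 with $\psi=0$, the unit ball $\Omega$ and small $\zeta$. The return map is a contraction of $\Omega$ into itself. Its fixed point gives a stable limit cycle, which persists under $C^1$-small changes of $g$.

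Extend $g$ smoothly to the symmetric matrices and approximate it in $C^\nu$ by a polynomial map $D(M)$. The tangential part $MD+DM-2MDM$ is again polynomial and approximates $g$ on $G(n,m)$. □

**Remark 4.6** *Along a path, the limit of $q$ indicates the support of the limiting optimal solution [15, Theorem 3.6]. Along the cycle just constructed in $G(5,3)$, the vector $q$ lingers in turn near the indicator vectors of*
$$\{1,2,3,4\},\quad\{1,4\},\quad\{1,2,4,5\},\quad\{4\},$$
*and then repeats. As with cycling in the simplex method, the underlying instances are degenerate.*

## 5 The exceptional Grassmannians

There remain the cases $\min\{m,r\}=1$ and $(n,m)=(4,2)$. The second is more delicate, since $G(4,2)$ does have cycles of connections. We begin with a standard cone estimate.

**Lemma 5.1** *Let $\Lambda$ be a symmetric matrix with eigenvalue 1 and all other eigenvalues at most 0. Let $w^*$ be the component of $w$ in the eigenspace of 1, and let $0<\kappa<1$. If $\eta$ is small enough and $\|E(t)\|\le\eta$, then the cone $\{|w^*|\ge\kappa|w|\}$ is forward invariant for*
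$$w'=(\Lambda+E(t))w,\tag{5.1}$$
*and $|w^*|'\ge\frac34|w^*|$ in this cone. If the eigenvalue 1 is simple, the angle between the lines spanned by two solutions starting in the cone is $O(e^{-t/4})$.*

**Proof.** The first two claims follow from $|w^*|'\ge|w^*|-\eta|w|$ and $|w-w^*|'\le\eta|w|$. For the last, $|w\wedge\tilde w|$ grows at a rate at most $1+2\eta$, while $|w^*||\tilde w^*|$ grows at a rate at least $3/2$. □

**Theorem 5.2** *Let $\min\{m,r\}=1$ or $(n,m)=(4,2)$. For every vector field sufficiently $C^1$-close to $h$, every nonconstant periodic solution has a Floquet multiplier of modulus greater than 1.*

**Proof.** Suppose that $g_\nu\to h$ in $C^1$ and that $g_\nu$ has a periodic orbit $\Gamma_\nu$ with no such multiplier. Solutions of the variational equation along $\Gamma_\nu$ then grow at most polynomially.

Pass to a subsequence with a Hausdorff limit $L$. This set is connected and invariant under $h$. For each $\varepsilon$ and large $\nu$, pieces of $\Gamma_\nu$ provide $\varepsilon$-chains between any two points of $L$. So $L$ lies in one chain class.

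Extend $E^+,E^0,E^-$ smoothly to a neighborhood of the components, and choose a metric on $G(n,m)$ in which they are orthogonal. Along curves in this neighborhood, use orthonormal frames that are parallel for fixed metric connections on the three bundles. Given $\eta>0$, there is an open neighborhood $U$ of the components in which the variational equations of $h$, and of $g_\nu$ for large $\nu$, have the form (5.1) with $\Lambda=\operatorname{diag}(I,0,-I)$. Fix $\eta$ small enough for all applications of Lemma 5.1 below, which use $\kappa=1/10$ and $\kappa=1/2$.

Suppose first that $L$ lies in one component. If this is a stable point, all solutions of the variational equation decay. That is impossible, since the velocity is a nonzero periodic solution. For any other component, Lemma 5.1 gives an exponentially growing solution, which is also impossible.

By Theorem 3.4, we are left with $(n,m)=(4,2)$ and a set $L\subset\mathcal R$ containing a nonconstant path.

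*The set $\mathcal R$ in $G(4,2)$.* The inner components are the eight circles $P_i,Q_j$, with eigenvalues $1,0,-1,-1$. A point on one of them has a $3\times3$ block which projects onto $\mathbb Rv$ or onto $v^\perp$, where $v\perp\mathbf 1$.

The circle $Q_4$ is a source of the invariant surface $F=G(3,2)\oplus0$. By (N2), all paths starting in $Q_4$ lie in $F$. The nonconstant ones in $\mathcal R$ must end at the three points of $F$ which have type $(1,1)$ in $G(3,2)$. These are hyperbolic saddles of $h|_F$. By Lemma 3.1 and (N2), exactly one path from $Q_4$ ends at each. Up to a permutation, it is the first path of Example 1.

By permutations and duality, $\mathcal R$ consists of the eight circles and 24 nonconstant paths, with the following properties.

(a) Up to order and scale, each path starts at $v=(2,-1,-1)$ and ends at $v=(1,-1,0)$. Hence the set of starting points and the set of end points are at a positive distance $d_0$.

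(b) Each path lies in an invariant surface $F$ whose tangent plane is $E^+\oplus E^0$ at the start and $E^+\oplus E^-$ at the end.

*Transitions and passages.* On each of the 24 paths choose a compact middle arc such that both remaining tails, with their endpoints, lie in $U$. For large $\nu$, the orbit $\Gamma_\nu$ alternates between transitions and passages. A transition follows one middle arc with error $o(1)$. A passage stays in $U$, and its duration tends to infinity with $\nu$, uniformly over all passages.

Let $X$ be the velocity of $\Gamma_\nu$. At the beginning of a transition, call a plane **good** if it contains $X$ and is within $\delta$ of the tangent plane of the corresponding surface $F$. We claim that, for a suitable $\delta>0$ and large $\nu$, a transition followed by a passage takes a good plane to a good plane and at least doubles area in it. Repeating this around $\Gamma_\nu$ gives exponential growth of a 2-vector, and hence the contradiction.

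*Proof of the claim.* Parametrize the passage by $[0,T]$. Below, $c,c_1,\dots$ are positive constants independent of $\nu$ and of the passage.

By (b), a vector tangent to $F$ and transverse to the incoming path aligns with $E^+$ under the flow of $h$. By continuity, there are $\delta>0$ and $t_0$ such that, for large $\nu$, the image at time $t_0$ of any good plane contains a unit vector $w$ with $|w^+|\ge1/2$. Lemma 5.1 gives
$$|w^+(t)|\ge\tfrac12|w(t)|,\qquad|w(t)|\ge c\,e^{3t/4}\qquad(t_0\le t\le T).\tag{5.2}$$

Fix a large $t_1\ge t_0$, and then take $\nu$ large. At time $t_1$ the orbit is near the end of the incoming path. At time $T-t_1$ it is near the start of the outgoing path. By (a),
$$\int_{t_1}^{T-t_1}|X|\,dt\ge d_0/2.$$
The velocity is bounded and solves the variational equation. So, by Lemma 5.1, $|X^+(t)|\ge|X(t)|/10$ implies $|X(t)|\le c_1e^{-3(T-t)/4}$. In reversed time, $|X^-(t)|\ge|X(t)|/10$ implies $|X(t)|\le c_1e^{-3t/4}$. For large $t_1$, such times contribute less than $d_0/4$ to the integral. Thus there is $t_*\in[t_1,T-t_1]$ with
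$$|X^\pm(t_*)|<\tfrac1{10}|X(t_*)|,\qquad|X(t_*)|\ge\frac{d_0}{4T}.\tag{5.3}$$

By (5.2) and (5.3), at time $t_*$ the component of $X\wedge w$ along $E^0\wedge E^+$ has size at least
$$|X^0||w^+|-|X^+||w^0|\ge\tfrac13|X||w|.$$
On 2-vectors, $\Lambda$ induces the eigenvalues $1,0,0,-1,-1,-2$, and the eigenspace of 1 is $E^0\wedge E^+$. Lemma 5.1 applies again. It shows that $X\wedge w$ stays in the cone with $\kappa=1/10$ on $[t_*,T]$, and that
$$|X\wedge w|(T)\ge c_2\,e^{3T/4}/T.$$
At time $t_0$ the norm of $X\wedge w$ is bounded. From the beginning of the transition to time $t_0$, areas change by bounded factors. Hence area is at least doubled when $\nu$ is large.

By (b) and the invariance of the cone, the tangent planes of the next surface $F$ lie in the same cone along the whole initial tail of the outgoing path. Apply the last assertion of Lemma 5.1 to the flow of $h$ over the final $t_1$ units of this tail. If $t_1$ was chosen large enough, every plane in the cone is carried to within $\delta/2$ of the tangent plane of $F$. For large $\nu$, the flow of $g_\nu$ on $[T-t_1,T]$ does the same with $\delta$ in place of $\delta/2$. The resulting plane is therefore good. □

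Property (a) is what fails in Section 4, where $Z$ is both a starting point and an end point.

## 6 Errors in the scaling

We now allow any $(n,m)$ and consider an error in the vector $q$:
$$M'=h_{q+\delta(M)}(M),\qquad\delta:G(n,m)\to\mathbb R^n.\tag{6.1}$$
By (2.2), its solutions have the form $M^{z(t)}$, where
$$z'=q+\delta\tag{6.2}$$
and $q,\delta$ are evaluated at $M^z$. We assume that $\delta$ is $C^1$ and that, for every $i$,
$$|\delta_i|\le\varepsilon,\qquad\|\nabla\delta_i\|\le\varepsilon,\qquad\text{where }\ \varepsilon=\frac1{50n^2\log7n}.\tag{6.3}$$
The gradient refers to the Frobenius metric.

The next lemma adapts the usual proof of near-monotonicity of the central path [14].

**Lemma 6.1** *Assume (6.3), and put $\eta=14n\varepsilon\log7n$. Every solution of (6.2) satisfies*
$$-\eta t-\log7n\le z_i(t)-z_i(0)\le t+\eta t+\log7n\qquad(t\ge0).$$

**Proof.** It suffices to prove the bounds without the terms $\eta t$ for $t\le1/(14n\varepsilon)$, and then add them over consecutive intervals. By changing the base point $M$, we may assume $z(0)=0$.

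Let $W=\mathrm{range}(M)$, and put
$$x=e^{-t}e^{z},\qquad s=e^{-z},\qquad\xi=\mathbf 1+\int_0^tx\circ\delta,\qquad\sigma=\mathbf 1-\int_0^ts\circ\delta.$$
Since $q\in[e^z]W$ and $p\perp[e^z]W$, we have
$$(x-\xi)'=-x\circ p\in W^\perp,\qquad(s-\sigma)'=-s\circ q\in W.$$
Thus $x-\xi$ is orthogonal to $s-\sigma$, which means
$$x^T\sigma+s^T\xi=ne^{-t}+\xi^T\sigma.$$

As long as all $x_i,s_i\le7n$ and $t\le1/(14n\varepsilon)$, the entries of $\xi$ and $\sigma$ lie in $[\frac12,\frac32]$. The identity then gives $\sum_i(x_i+s_i)\le\frac{13}2n$. So the bound $7n$ is never reached on this interval. Taking logarithms gives the claim. □

The following proof uses expansion of volume, in the spirit of Rantzer's criterion [11].

**Theorem 6.2** *Assume (6.3). For every $M\in G(n,m)$ and almost every $z_0\in\mathbb R^n$, the solution of (6.1) starting at $M^{z_0}$ converges to one of the stable points. In particular, almost every solution on $G(n,m)$ does so, and (6.1) has no stable limit cycle.*

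**Proof.** Let the rows of $A$ be a basis of $\mathrm{range}(M)$, and put $f(z)=\log\det(A[e^{2z}]A^T)$. Differentiating $f$ and using (2.2), we find
$$\frac{\partial f}{\partial z_i}=2M^z_{ii},\qquad\frac{\partial q_i}{\partial z_i}=M_{ii}^z+(1-2M_{ii}^z)q_i.$$
Also $\|h_{e_i}(M^z)\|^2=2M^z_{ii}(1-M^z_{ii})\le\frac12$, so $|\partial\delta_i/\partial z_i|\le\varepsilon$. Along a solution, the divergence of (6.2) is therefore at least
$$m+\frac d{dt}\Big(\sum_iz_i-f(z)\Big)-2n\varepsilon.$$

Let $\Delta_t(z_0)$ be the Jacobian determinant of the time-$t$ map of (6.2). Among the bases of $A$, let $B=B(t)$ maximize $\sum_{i\in B}z_i(t)$. The Cauchy–Binet formula gives $f(z)\le2\sum_{i\in B}z_i+O(1)$. By Liouville's formula,
$$\log\Delta_t\ge\sum_{i\in B}\big(t-z_i(t)\big)+\sum_{j\notin B}z_j(t)-2n\varepsilon t-O(1).\tag{6.4}$$

On the other hand, $z'$ is bounded, so the image of a fixed ball has volume $O(t^n)$. It follows that $\sum_{t=1}^\infty t^{-n-2}\Delta_t$ is integrable over every ball. Hence, for almost every $z_0$, we have $\log\Delta_t\le O(\log t)$ at integer times.

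Fix such a $z_0$. By Lemma 6.1, each of the $n$ summands in (6.4) is at least $-\eta t-O(1)$. So each is at most
$$(n\eta+2n\varepsilon)t+O(\log t).$$
Here $n\eta=0.28$ and $2n\varepsilon<0.01$. For large integer $t$ we conclude that
$$z_i(t)\ge2t/3\quad(i\in B),\qquad z_j(t)\le t/3\quad(j\notin B).$$

The tableau of $M^{z(t)}$ for the basis $B$ has entries $H_{ij}=(A_B^{-1}A)_{ij}e^{z_j-z_i}=O(e^{-t/3})$. Thus the solution comes arbitrarily close to the finite set of stable points. Near the stable point with basis $B$, as in (4.3),
$$H_{ij}'=(q_j+\delta_j-q_i-\delta_i)H_{ij},$$
and the coefficient is at most $-1/2$. The solution therefore converges to a stable point.

Finally, the set $\mathcal B\subset G(n,m)$ of points not converging to a stable point is closed. We have shown that $\{z:M^z\in\mathcal B\}$ is null for every $M$. By Fubini's theorem, $\{M:M^z\in\mathcal B\}$ is null for some $z$. Since $M\mapsto M^z$ is a diffeomorphism, $\mathcal B$ is null. □

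**Remark 6.3** *The theorem asserts convergence to some basis. It need not be the optimal basis of the initial instance, since the error moves the boundaries of the attraction regions.*

## 7 Further topics and questions

### 7.1 Numerical schemes

The perturbations in Section 4 are designed to cycle. We have not shown that any standard integrator cycles. Our construction needs a drift along the components, and the Euler scheme in exact arithmetic fixes every stationary point. Can a systematic error, for example in the projection back onto $G(n,m)$, supply such a drift?

### 7.2 The size of the trapped set

Our proof gives no useful lower bound on the volume attracted by a limit cycle. How large can this volume be for a perturbation of $C^1$ size $\varepsilon$? Is it exponentially small in $1/\varepsilon$?

### 7.3 The tolerance for scaling errors

We do not know whether the order $1/(n^2\log n)$ in (6.3) is necessary. Does Theorem 6.2 hold with a tolerance independent of $n$?

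## References

[1] P.-A. Absil, "Numerical representations of a universal subspace flow for linear programs", Communications in Information and Systems 8 (2008) 71–84.

[2] R.W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", Linear Algebra and its Applications 146 (1991) 79–91.

[3] C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conference Series 38, American Mathematical Society, 1978.

[4] G. Dexter, A. Chowdhury, H. Avron and P. Drineas, "On the convergence of inexact predictor-corrector methods for linear programming", arXiv:2202.01756, 2022.

[5] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations", Journal of Differential Equations 31 (1979) 53–98.

[6] M.W. Hirsch, C.C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

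[7] M.W. Hirsch, H.L. Smith and X.-Q. Zhao, "Chain transitivity, attractivity, and strong repellors for semidynamical systems", Journal of Dynamics and Differential Equations 13 (2001) 107–131.

[8] A.J. Homburg and B. Sandstede, "Homoclinic and heteroclinic bifurcations in vector fields", in *Handbook of Dynamical Systems*, Vol. 3, Elsevier, 2010, 379–524.

[9] C.K.R.T. Jones and N. Kopell, "Tracking invariant manifolds with differential forms in singularly perturbed systems", Journal of Differential Equations 108 (1994) 64–88.

[10] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*, Cambridge University Press, 1993.

[11] A. Rantzer, "A dual to Lyapunov's stability theorem", Systems & Control Letters 42 (2001) 161–168.

[12] L.P. Shilnikov, A.L. Shilnikov, D.V. Turaev and L.O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics*, Parts I and II, World Scientific, 1998 and 2001.

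[13] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II", Mathematical Programming 52 (1991) 527–553.

[14] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming 74 (1996) 79–120.

[15] G. Zhao, "Representing the space of linear programs as a Grassmannian", preprint, National University of Singapore, 2006. Published as "Representing the space of linear programs as the Grassmann manifold", Mathematical Programming 121 (2010) 353–386. Numbers cited here refer to the preprint.

[16] G. Zhao, "Basis partition of the space of linear programs through a differential equation", research report, National University of Singapore, 2008.
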